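# A Short Proof of the Greedy Bound for Covering a Graph by Vertex-Disjoint Paths of Maximum Total Weight

Claude

*Autonomous unpublished manuscript*

## Abstract

Moran, Newman and Wolfstahl proved that the greedy algorithm covers a weighted undirected graph $G=(V,E)$ by vertex-disjoint paths of at least half the optimal weight, in $O(|E|\log|E|)$ time. We prove this theorem by summing one inequality along the optimal paths: an edge $(u,v)$ weighs no more than the first greedy edge at $u$ plus the second greedy edge at $v$. The proof needs no classification of the optimal edges, no reduction to unit weights and no outside result. The original report also asserts a directed version. We show that the natural directed greedy algorithm fails to achieve the ratio $\frac12$. For directed graphs without anti-parallel edges, the class considered in that report, we obtain the asserted ratio and running time by a variant of a known auction algorithm.

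## 1. Introduction

Throughout, $G=(V,E)$ is a finite simple graph and $W$ assigns a nonnegative weight to each edge. The graph is undirected except in Section 3. A *cover* of $G$ is a family of vertex-disjoint paths that together contain every vertex. A single vertex counts as a path, and is regarded as an end of that path. For a cover or a set of edges $S$, we write $W(S)$ for its total edge weight. The largest weight of a cover is $\beta(G)$, and a cover of that weight is *optimal*. An algorithm has *performance-ratio* $r$ if it always returns a cover of weight at least $r\beta(G)$. In time bounds, operations on weights have unit cost and isolated vertices of $G$ are set aside, so that $|V|\le 2|E|$.

Computing $\beta(G)$ is NP-hard. Moran, Newman and Wolfstahl [8, Theorem 1] showed that the greedy algorithm has performance-ratio $\frac12$ and runs in $O(|E|\log|E|)$ time; the journal version is [9]. This theorem is our subject. (Their two slower algorithms, of ratio $\frac23$, are not treated here.) Their proof divides the optimal edges into three classes, charges the edges of two classes to pairs of greedy edges, and bounds the charge on a greedy edge in four cases. Greedy algorithms for the related tour problems had been analyzed by Fisher, Nemhauser and Wolsey [5] and by Jenkyns [6]. We cite these two papers for their results, and have not examined their proofs.

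The simplest earlier proof known to us has two stages. The first shows that an inclusion-maximal cover has at least half as many edges as any other cover. It counts separately the edges that meet an inner vertex of a path and those that join the two ends of a path; see Alipour and Nowzari [1, Appendix C.3]. The second stage restores the weights by the theorem of Korte and Hausmann [7] on independence systems. Written out, it applies the count to every initial segment of the sorted edge list and sums by parts. Thiery, Traub and Widmer [10, Section 2] recently used these two stages for forests with arbitrary degree bounds.

The argument closest to ours is that of Behnezhad, Roghani, Rubinstein and Saberi [2, Claim 4.2]. It concerns unit weights and a different algorithm, which gives each vertex two "ports" and never joins two nontrivial paths. They show that the output degrees of the ends of any edge add up to at least 2, and sum over an optimal cover. Our two vertex labels can be viewed as weights placed on their ports. Bounding an optimum by vertex labels is also familiar from the dual-fitting analysis of greedy matching.

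Our contribution is a choice of labels that handles weights, degrees and cycles in a single inequality, replacing both stages above. Section 2 gives this proof, which is complete by itself. Section 3 deals with the directed version, which [8] asserts without proof.

## 2. The Greedy $\frac12$-Approximation Algorithm

The algorithm scans the edges from heaviest to lightest and keeps each edge that links two of the current paths into one.

**Algorithm A**

**Input:** An undirected graph $G=(V,E)$ with nonnegative weights $W$.

**Output:** A cover $P_A$ of $G$.

**Method:**

1. Set $F\leftarrow\emptyset$.
2. Sort $E$ by nonincreasing weight, breaking ties arbitrarily.
3. Scan the edges in this order. Add $(u,v)$ to $F$ if $u$ and $v$ are ends of two different paths of $(V,F)$.
4. Return the set $P_A$ of components of $(V,F)$.

In [8], the remaining edges at a vertex are discarded as soon as its degree reaches 2. Here they are discarded when the scan reaches them. The edges selected are the same.

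**Theorem 1:** *For every undirected graph with nonnegative weights, and every way of breaking ties, Algorithm A returns a cover with $W(P_A)\ge\frac12\beta(G)$. It can be implemented to run in $O(|E|\log|E|)$ time.*

**Proof:** Each added edge joins two paths end to end, so $P_A$ is a cover.

Let $a(v)$ and $b(v)$ be the weights of the first and second edges added at the vertex $v$, a missing edge having weight 0. Each edge of $F$ is counted at both of its ends, so

$$\sum_{v\in V}\bigl(a(v)+b(v)\bigr)=2W(P_A).$$

Take any edge $(u,v)\in E$, with its ends named in either order. *Just after it is scanned, $F$ has an edge at $u$ or two edges at $v$.* Otherwise, when the edge was scanned, $u$ was a path by itself and $v$ was an end of another path. The edge would then have been added, giving $u$ an edge. Since every edge added so far weighs at least $W(u,v)$, we get

$$W(u,v)\le a(u)+b(v). \tag{1}$$

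Now direct each path of an optimal cover from one end to the other, and sum (1) over its edges $u\to v$. Each vertex is a tail at most once and a head at most once, so

$$\beta(G)\le\sum_{v\in V}\bigl(a(v)+b(v)\bigr)=2W(P_A).$$

For the running time, store the degree $d(v)$ of each vertex in $F$. For each end $v$ of a path, also store the opposite end $o(v)$. Initially $d(v)=0$ and $o(v)=v$. The test in step 3 is that $d(u)\le1$, $d(v)\le1$ and $o(u)\ne v$. When $(u,v)$ is added, read $x=o(u)$ and $y=o(v)$, set $o(x)\leftarrow y$ and $o(y)\leftarrow x$, and increase $d(u)$ and $d(v)$ by one. Each edge takes constant time, so all the work except sorting takes $O(|E|)$ time. $\blacksquare$

The constant $\frac12$ is best possible for this algorithm. Take a path with $m\ge2$ edges, join its two ends by an edge, and attach two new leaves to each inner vertex. With unit weights and the path scanned first, Algorithm A keeps only its $m$ edges. The other $2m-1$ edges form a cover.

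The same argument proves the more general greedy theorem of [10], where $F$ must be a forest in which each vertex $v$ has degree at most a given integer $c(v)\ge1$. Let $b(v)$ now be the weight of the $c(v)$-th edge added at $v$, or 0 if there is none. Then (1) holds for the same reason. Direct each tree of an optimal forest towards a root and sum (1). A vertex $v$ occurs at most $c(v)$ times, and at most once as a tail. As $b(v)\le a(v)$, it contributes at most $a(v)+(c(v)-1)b(v)$. This is at most the weight of the edges of $F$ at $v$, so the optimum is at most $2W(F)$.

## 3. A $\frac12$-Approximation Algorithm for Directed Graphs without Anti-Parallel Edges

In this section graphs and paths are directed. As in [8], there are no loops, parallel edges or anti-parallel edges. The report [8] says that Algorithm A adapts to this setting, without specifying the change. The abstract of [9] claims it only for undirected graphs.

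The natural adaptation adds $(u,v)$ when $u$ is the last vertex of one path and $v$ is the first vertex of another. It does not achieve the ratio $\frac12$. On the vertices $1,\dots,7$, take the edges $(1,2)$ and $(2,3)$ with weight 6. Add the five edges of the paths $(4,3,1,5)$ and $(6,2,7)$, each with weight 5. The two heavy edges are chosen first and block all the others. The result has weight 12, whereas $\beta(G)\ge25$.

The asserted ratio and running time can still be attained, using known ideas. We find a heavy set of disjoint paths and cycles, and then break the cycles as in [5, 8]. The first step is an approximate bipartite matching problem, so Theorem 2 below also follows from Duan and Pettie [4] or Zheng and Henzinger [11]. To stay self-contained, we use a small variant of the auction method [3], with sorted copies of each edge as in [11].

**Algorithm D**

**Input:** A directed graph $G=(V,E)$ as above, with nonnegative weights $W$.

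**Output:** A cover $P_D$ of $G$.

**Method:**

1. Set $M\leftarrow\emptyset$, and set $a(v)\leftarrow0$ and $b(v)\leftarrow0$ for all $v$.
2. For each edge $(u,v)$, put four *offers* $(u,v,t)$ in a list $L(u)$, with values $t=\frac j4W(u,v)$ for $j=0,1,2,3$. Sort each list by nonincreasing value.
3. While some vertex $u$ has no outgoing edge in $M$ and $L(u)$ is nonempty:
   - Remove the first offer $(u,v,t)$ from $L(u)$ and set $a(u)\leftarrow t$.
   - If $b(v)<W(u,v)-t$, set $b(v)\leftarrow W(u,v)-t$ and add $(u,v)$ to $M$, replacing the edge of $M$ that enters $v$, if there is one.
4. Delete a lightest edge from each cycle of $(V,M)$, and return the resulting set of paths $P_D$.

**Theorem 2:** *For every directed graph with nonnegative weights and no loops, parallel edges or anti-parallel edges, Algorithm D returns a cover with $W(P_D)\ge\frac12\beta(G)$. It can be implemented to run in $O(|E|\log|E|)$ time.*

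**Proof:** At all times, at most one edge of $M$ enters each vertex and at most one leaves it. Hence $(V,M)$ consists of disjoint paths and cycles, and $P_D$ is a cover.

Consider $M$, $a$ and $b$ at the end of step 3. Every $(u,v)\in M$ satisfies $a(u)+b(v)=W(u,v)$, because this holds on insertion and neither label changes while the edge stays in $M$. A vertex $v$ with no incoming edge in $M$ never had one, so $b(v)=0$. A vertex $u$ with no outgoing edge in $M$ has an empty list. Its last offer, if any, had value 0, so $a(u)=0$. Therefore

$$\sum_{v\in V}\bigl(a(v)+b(v)\bigr)=W(M).$$

The labels are nonnegative, and we claim that every edge $(u,v)\in E$ satisfies

$$\tfrac34W(u,v)\le a(u)+b(v). \tag{2}$$

We may assume $a(u)<\frac34W(u,v)$. The edge then has an offer of value $t$ with $a(u)<t\le a(u)+\frac14W(u,v)$. Step 3 cannot end before at least one offer is removed from $L(u)$, and the last one removed had value $a(u)$. So the offer of value $t$ was removed earlier. Once it had been handled, $b(v)\ge W(u,v)-t$, and $b(v)$ never decreases. This gives (2).

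Summing (2) over an optimal cover, as in Theorem 1, yields $W(M)\ge\frac34\beta(G)$. Every cycle has at least three edges, so

$$W(P_D)\ge\tfrac23W(M)\ge\tfrac12\beta(G).$$

Sorting the $4|E|$ offers takes $O(|E|\log|E|)$ time. Store at each vertex its edges in $M$, and keep the vertices eligible for step 3 on a stack. Each iteration then takes constant time and uses up one offer. Step 4 takes linear time. $\blacksquare$

## 4. Summary

The greedy bound for undirected graphs follows by summing $W(u,v)\le a(u)+b(v)$ along an optimal cover, where $a$ and $b$ record the first and second greedy edges at each vertex. Cycles need no separate count, because an edge at a vertex of current degree zero cannot close one. For directed graphs without anti-parallel edges the natural greedy rule falls below $\frac12$. In that setting, the same summation applied to auction labels gives the ratio $\frac12$ in $O(|E|\log|E|)$ time.
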